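# How Many Tilts Does Strong Efficiency Take? Sharp Bounds for Light-Tailed Sums

Claude

*Autonomous unpublished manuscript*

**Abstract** Blanchet, Leder and Glynn estimate the large deviations probability $P(S_n\ge n\beta)$ of a light-tailed random walk with bounded relative error, using a new exponential tilt at each step. For nonlattice walks on the line, we determine how far this continuum of tilts can be reduced. Suppose each increment is drawn from a state-dependent mixture of $K$ tilts fixed before the run. The smallest relative second moment then has order
$$n^{1/2},\quad n^{1/4},\quad (\log n)^{1/2},\quad (\log n)^{\kappa}(\log\log n)^{1/2-\kappa},\quad (\log\log n)^{1/2},\ \dots$$
for $K=1,2,3,4,5,\dots$, where $\kappa\approx0.31$ is defined through zeros of parabolic cylinder functions. The bounds are uniform in $K$, and show that $2\log^*n+O(1)$ tilts are necessary and sufficient for strong efficiency. If the sampler must select one tabulated law at each step, order $(\log n)^{3/2}$ laws are necessary and sufficient, even when arbitrary laws are allowed.

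## 1 Introduction

Let $S_n=X_1+\dots+X_n$ be a random walk with independent and identically distributed (iid) increments of mean zero, and fix $\beta>0$. We assume that the increments are nonlattice and can be exponentially tilted to have mean $\beta$ (see Section 2). Our subject is the estimation of $\alpha_n=P(S_n\ge n\beta)$ by importance sampling. The number of replications that an unbiased estimator $Y_n$ needs is governed by its relative second moment $EY_n^2/\alpha_n^2$. The estimator is *strongly efficient* if this ratio is bounded in $n$.

The classical sampler draws every increment from the tilt with mean $\beta$, and its relative second moment has order $n^{1/2}$. Blanchet, Leder and Glynn [3], after the Gaussian case was treated in [1], obtained strong efficiency by recomputing the tilt from the current position. This has a price. A single run may call for order $n$ different laws, none known in advance, each with its own normalizing constant and variate generator. One would rather prepare a short table of laws before the run. The purpose of this paper is to find how short the table can be.

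A table can be used in two ways. A *switching* sampler selects one entry at each step. We prove that strong efficiency then takes order $(\log n)^{3/2}$ entries, whether or not the entries are required to be tilts. A *mixing* sampler draws from a state-dependent mixture of tabulated tilts and uses the mixture density in the likelihood ratio. Here very short tables go a long way: two tilts reduce $n^{1/2}$ to $n^{1/4}$, three reduce it to $(\log n)^{1/2}$, and each further pair adds one logarithm. We prove matching lower bounds for every table size. In particular no bounded number of tilts gives strong efficiency, even if the table depends on $n$. The threshold is $2\log^*n+O(1)$, where $\log^*n$ is the number of logarithms that bring $n$ down to one.

Mixtures of tilts are a standard tool. Sadowsky and Bucklew [14] and Chan and Lai [6] mix at the start of the run. The subsolution schemes of Dupuis and Wang [8], which grew out of their game-theoretic analysis [7], include mixtures of finitely many tilts with state-dependent weights. In those works mixing serves to cover several routes to the rare event. Here there is one route, and mixing controls the polynomial factor. Other adaptive samplers aimed at that factor, such as those of [1, 3, 5], use a continuum of laws. We are not aware of earlier bounds on the factor, in either direction, in terms of the size of a table used adaptively.

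Several ideas in the proofs come from elsewhere. Bounding second moments by Lyapunov inequalities follows Blanchet and Glynn [2]. Exponents given by zeros of parabolic cylinder functions appear in Breiman's work on square-root boundaries [4]. Gluing two such functions into a self-similar profile is familiar from the Barenblatt equation [12]. The last step of our lower bound for switching is the Hölder argument of quantization theory [9].

Section 2 defines the samplers and estimates what a table loses in one step. Section 3 describes the algorithm, explains the rates informally and states the theorems. Sections 4 and 5 prove the upper and lower bounds. Section 6 records what extends to several dimensions.

## 2 Tables of Tilts and Their One-Step Loss

Let $F$ be the law of an increment $X$, and let $\psi(\theta)=\log Ee^{\theta X}$. We work under two assumptions, both implied by those of [3].

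i) $EX=0$, and $\psi'(\theta_\beta)=\beta>0$ for some $\theta_\beta$ in the interior of $\{\psi<\infty\}$.

ii) $X$ is nonlattice, that is, $|Ee^{itX}|<1$ for $t\neq0$.

Positive constants $c,C$ depend only on $F$ and $\beta$ unless we say otherwise, and $\asymp$ means equality up to such constants.

Let $P_0$ be the law under which the increments are iid and tilted by $\theta_\beta$. Put $\sigma^2=\psi''(\theta_\beta)$, $\xi_j=(X_j-\beta)/\sigma$ and $W_k=\xi_1+\dots+\xi_k$. Then
$$\alpha_n=e^{-nJ}E_0\,g(W_n),\qquad g(s)=e^{-\sigma\theta_\beta s}I(s\ge0),\qquad J=\beta\theta_\beta-\psi(\theta_\beta).$$
Stone's local limit theorem [15] states that $\sqrt m\,P_0(x\le W_m<x+1)-(2\pi)^{-1/2}e^{-x^2/2m}\to0$ uniformly in $x$. Hence
$$\sup_sE_0[(1+s+W_m)g(s+W_m)]\le \frac{C}{\sqrt m},\qquad \inf_{|s|\le r\sqrt m}E_0\,g(s+W_m)\ge \frac{c(r)}{\sqrt m},\tag{1}$$
where the second bound holds for $m$ large in terms of $r$. In particular $\alpha_n\asymp n^{-1/2}e^{-nJ}$.

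Write $\Lambda(u)=\log E_0e^{u\xi}$ and $f_u(x)=e^{ux-\Lambda(u)}$. The tilts of $F$ are the laws with density $f_u(\xi)$ relative to $P_0$. Fix $u_0\in(0,1)$ such that $\Lambda$ is finite on $[-5u_0,5u_0]$.

A *table* is a finite nonempty set $T\subset\{\Lambda<\infty\}$. Its switching class is $\{f_t:t\in T\}$, and its mixing class is the convex hull of that set. A sampler from a class $\mathcal Q$ draws $\xi_j$ from a density $q_j\in\mathcal Q$, chosen as any measurable function of $\xi_1,\dots,\xi_{j-1}$. It returns
$$Y_n=e^{-nJ}g(W_n)\Big/\prod_{j=1}^nq_j(\xi_j).$$

**Proposition 1.** *For $h\ge0$ define*
$$\mathcal Bh(s)=\inf_{q\in\mathcal Q}\big(E_0[h(s+\xi)^2/q(\xi)]\big)^{1/2},\qquad v_0=g,\qquad v_{m+1}=\mathcal Bv_m .$$
*The infimum of the relative second moment over samplers from $\mathcal Q$ is $\asymp n\,v_n(0)^2$. The operator $\mathcal B$ is monotone and positively homogeneous, and $\mathcal Bh(s)\ge E_0h(s+\xi)$. For a mixing class it is also subadditive.*

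*Proof.* The second moment is $e^{-2nJ}E_0[g(W_n)^2/\prod_jq_j(\xi_j)]$. By backward induction, $v_m(s)^2$ is the infimum of the corresponding expectation when $m$ steps remain and the walk is at $s$. Rational mixture weights suffice in the infimum, so measurable near-optimal choices exist. The lower bound on $\mathcal Bh$ is the Cauchy–Schwarz inequality. Finally, $h^2/q$ is jointly convex in $(h,q)$. For convex $\mathcal Q$ it follows that $(\mathcal Bh(s))^2$ is convex in $h$. It is also homogeneous of degree two, so its square root is subadditive. □

The ability of a class to imitate the tilt $f_u$ is measured by its *loss*
$$\ell(u)=\inf_{q\in\mathcal Q}E_0[(f_u-q)^2/q],\qquad |u|\le u_0 .$$
If $0\in T$, the choice $q=1$ gives
$$\ell(u)\le e^{\Lambda(2u)-2\Lambda(u)}-1\le u^2+C|u|^3.\tag{2}$$

**Lemma 1.** *For the switching class of $T\subset[-u_0,u_0]$ we have $\ell(u)\le C\operatorname{dist}(u,T)^2$. For the mixing class of any table $T$ the following hold, where $-u_0\le a<u<b\le u_0$ in (a) and (b).*

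*(a) If $a,b\in T$, then $\ell(u)\le C(u-a)^2(b-u)^2$.*

*(b) If $T$ misses $(a,b)$, then $E_0|q-f_u|\ge c(u-a)(b-u)$ for all $q\in\mathcal Q$. Hence $\ell(u)\ge c(u-a)^2(b-u)^2$.*

*(c) If $T\subset[-a,\infty)$ with $0\le a\le u_0$, then $\ell(u)\ge u^2-C(a|u|+|u|^3)$ for $-u_0\le u\le0$. The mirror statement also holds.*

*Proof.* For $|t|\le u_0$ we have $f_t(x)\ge ce^{-u_0|x|}$, and the first two $t$-derivatives of $f_t(x)$ are at most $C(1+x^2)e^{u_0|x|}$ in absolute value. This gives the bound for switching. It also gives (a), with $q$ the linear interpolation of $t\mapsto f_t$ between $a$ and $b$.

For (b), use the variable $y=(e^{(b-a)x}-1)/(b-a)$. Then
$$\frac{d^2}{dy^2}e^{(t-a)x}=(t-a)(t-b)e^{(t+a-2b)x},$$
which is nonnegative for $t\in T$. So on any fixed bounded range of $x$, the function $e^{-ax}(q-f_u)(x)$ has second $y$-derivative at least $c(u-a)(b-u)$. By ii) there are three disjoint compact intervals $I_1,I_2,I_3$ with $P_0(\xi\in I_i)>0$. Taking the second divided difference in $y$ at points $x_i\in I_i$ gives
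$$\sum_{i=1}^3|q(x_i)-f_u(x_i)|\ge c(u-a)(b-u).$$
Now integrate over the $x_i$. The bound on $\ell$ follows by Cauchy–Schwarz.

For (c), convexity shows that $\Lambda(t+2u)-\Lambda(t)$ is nonincreasing in $t$. Hence $E_0[qe^{2u\xi}]\le e^{\Lambda(2u-a)-\Lambda(-a)}$ for all $q\in\mathcal Q$. Also $(E_0[f_ue^{u\xi}])^2\le E_0[f_u^2/q]\,E_0[qe^{2u\xi}]$. Therefore
$$\log(1+\ell(u))\ge2\Lambda(2u)-2\Lambda(u)-\Lambda(2u-a)+\Lambda(-a)\ge u^2-C(a|u|+|u|^3).\qquad\square$$

## 3 A Tabulated Algorithm and an Informal Analysis

Our upper bounds for mixing come from samplers of the following form. The input is a table whose convex hull contains $0$, and a guide $u_m(s)$. The guide is a damped version of the tilt of [3], which is about $-s/m$ when $m$ steps remain and the walk $W$ is at $s$.

**Algorithm 1**

Set $s=0$ and $L=1$. Carry out STEPS 1 and 2 for $m=n,n-1,\dots,1$.

STEP 1: Put $u=u_m(s)$, and replace $u$ by $0$ if it lies outside the convex hull of $T$. Write $u=(1-\pi)a+\pi b$, where $a\le u\le b$ are neighboring entries of $T$.

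STEP 2: Draw $\xi$ from $q=(1-\pi)f_a+\pi f_b$. Set $L\leftarrow L/q(\xi)$ and $s\leftarrow s+\xi$.

STEP 3: Return $e^{-nJ}g(s)L$.

Let us first argue heuristically. With $m$ steps left, the desired tilt has size $m^{-1/2}$. The table $\{0,\pm M^{-1/2}\}$ can imitate it while $m\ge M$, and by Lemma 1 it loses about $1/(mM)$ per step. These losses add up to $(\log n)/M$. In the last $M$ steps the table is too narrow to steer, and we pay the classical factor $M^{1/2}$. The best choice is $M\approx\log n$. Two more entries let us treat the last $\log n$ steps in the same way, and so on.

If only one more entry is available, the sampler can steer in one direction only, and a new exponent appears. To describe it, let $e=(e_-,e_+)\in[0,1]^2$ and put
$$\omega_e(u)=\begin{cases}e_-u^2,&u\le0,\\ e_+u^2,&u\ge0,\end{cases}\qquad\quad \mathcal L_eH=H''+zH'+\frac{\omega_e(H')}{H}.$$
When $\ell\approx\omega_e$, one expects $v_m(s)\approx m^{-\gamma/2}\Phi(s/\sqrt m)$, where $\mathcal L_e\Phi=-\gamma\Phi$. We now solve this equation rigorously.

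Let $D_\nu$ be the parabolic cylinder function. We use the following standard facts [13, Ch. 12]. It solves $D''+(\nu+\frac12-\frac{z^2}4)D=0$, and $D_\nu(z)\sim z^\nu e^{-z^2/4}$ as $z\to\infty$, locally uniformly in $\nu$. For $\nu>0$ it has a largest real zero $\zeta(\nu)$, and $\zeta(1)=0$. The function $\phi_\nu=e^{-z^2/4}D_{\nu-1}$ satisfies
$$\phi_\nu'=-e^{-z^2/4}D_\nu,\qquad \phi_\nu''+z\phi_\nu'+\nu\phi_\nu=0 .$$

Differentiating the equation for $D_\nu$ in $\nu$ gives $\zeta'(\nu)=\int_\zeta^\infty D_\nu^2\,dz/D_\nu'(\zeta)^2>0$. So there is a unique $\gamma(e)\in[1/2,1]$ with
$$\zeta\big((1+e_-)\gamma(e)\big)+\zeta\big((1+e_+)\gamma(e)\big)=0.$$
Put $\kappa(e)=1-\gamma(e)$. Then $\kappa(0,0)=0$ and $\kappa(1,1)=1/2$. By the implicit function theorem and compactness,
$$\partial\kappa(e)/\partial e_\pm\ge c>0\quad\text{on }[0,1]^2.\tag{3}$$
The constant in our results is $\kappa=\kappa(1,0)=\kappa(0,1)$, the root of
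$$\zeta(1-\kappa)+\zeta(2-2\kappa)=0 .$$
Numerically $\kappa\approx0.31$. The proofs use only the bounds in the next lemma.

**Lemma 2.** *We have $1/4<\kappa<1/2$. For each $e$ there is a $C^3$ function $\Phi_e:\mathbb R\to(0,1]$ with $\mathcal L_e\Phi_e=-\gamma(e)\Phi_e$. Uniformly in $e$, it is bounded away from zero on compact sets, $|\Phi_e'|\le C(1+|z|)\Phi_e$, and $|\Phi_e^{(j)}|\le Ce^{-z^2/8}$ for $0\le j\le3$.*

*Proof.* Let $\nu_\pm=(1+e_\pm)\gamma(e)$ and $z_0=\zeta(\nu_-)=-\zeta(\nu_+)$. Define
$$\Phi_e(z)=\Big(\frac{\phi_{\nu_-}(z)}{\phi_{\nu_-}(z_0)}\Big)^{1/(1+e_-)}\ \ (z\ge z_0),\qquad \Phi_e(z)=\Big(\frac{\phi_{\nu_+}(-z)}{\phi_{\nu_+}(-z_0)}\Big)^{1/(1+e_+)}\ \ (z\le z_0).$$
The first piece is positive and decreasing, and the second is positive and increasing. Substitution shows that each solves the equation. At $z_0$ both have value $1$ and slope $0$. Since $\omega_e$ is $C^1$, the equation shows that $\Phi_e$ is $C^3$. The bounds follow from the asymptotics of $D_\nu$, the equation, and compactness in $e$.

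The inequality $\kappa<1/2$ follows from (3). For the other inequality, note that $e^{z^2/4}D_\nu$ is a positive Dirichlet eigenfunction of $-d^2/dz^2+z\,d/dz$ on $(\zeta(\nu),\infty)$, with eigenvalue $\nu$. Rayleigh's principle with the test function $(z-x)_+$ gives
$$\nu\le P(G>x)/E(G-x)_+^2\quad\text{whenever }\zeta(\nu)\le x,$$
where $G$ is standard normal. This ratio is below $1.37$ at $x=0.4$ and below $0.73$ at $x=-0.4$. Either $\zeta(2-2\kappa)\le0.4$ or $\zeta(1-\kappa)\le-0.4$, and in both cases $1-\kappa<3/4$. □

Let $R_n(K)$ be the infimum of the relative second moment over all mixing samplers whose table has at most $K$ entries. The table may depend on $n$. Put $\lambda_0=n$, $\lambda_{k+1}=\max(1,\log\lambda_k)$ and $\log^*n=\min\{k:\lambda_k=1\}$.

**Theorem 1.** *Under i) and ii), uniformly in $n\ge1$ and $k\ge1$,*
$$R_n(1)\asymp n^{1/2},\qquad R_n(2)\asymp n^{1/4},\qquad R_n(2k+1)\asymp\lambda_k^{1/2},\qquad R_n(2k+2)\asymp\lambda_k^{\kappa}\,\lambda_{k+1}^{1/2-\kappa}.$$
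*Consequently, strongly efficient mixing samplers with at most $K_n$ tilts exist if and only if $2\log^*n-K_n$ is bounded above.*

The last sentence follows because $\lambda_k$ stays bounded exactly when $\log^*n-k$ is bounded above. The case $K=1$ is classical.

For switching we also allow tables of arbitrary laws on $\mathbb R$. Let $P^*$ be the conditional law of the increments given $S_n\ge n\beta$. A sampler with path law $Q$ must satisfy $P^*\ll Q$, and its estimator is $\alpha_n\,dP^*/dQ$. Let $R^{\rm sw}_n(K)$ be the infimum of the relative second moment over switching samplers with at most $K$ laws.

**Theorem 2.** *Under i) and ii), for all $n,K\ge1$,*
$$c\,\frac{(\log n)^3}{(K+\log n)^2}-C\ \le\ \log R^{\rm sw}_n(K)\ \le\ C\,\frac{(\log n)^3}{(K+\log n)^2}+C .$$
*The upper bound is attained with tables of tilts. Strongly efficient switching samplers with at most $K_n$ laws exist if and only if $(\log n)^{3/2}=O(K_n)$.*

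## 4 Rigorous Upper Bounds

All error terms will be measured against $\Psi(z)=(1+z^2)^{-2}$, which satisfies $\Psi(z+y)\le C\Psi(z)(1+|y|)^4$. Since $\mathcal L_{(1,1)}\Psi/\Psi\to-4$ as $|z|\to\infty$, we have, uniformly in $e$,
$$\mathcal L_e\Psi\le\mathcal L_{(1,1)}\Psi\le-\tfrac72\Psi+C\Phi_e.\tag{4}$$
For a function $H$ we write $H_m(s)=H(s/\sqrt m)$. The next lemma serves both the upper and the lower bounds.

**Lemma 3.** *Fix $C_0$. Let $H>0$ be $C^3$, with $(1+|z|)^j|H^{(j)}(z)|\le C_0\Psi(z)$ for $0\le j\le3$ and all $z$. With $z=s/\sqrt m$,*
$$E_0H_m(s+\xi)=H_{m+1}(s)+\frac{H''(z)+zH'(z)}{2m}+O\big(m^{-3/2}\Psi(z)\big).\tag{5}$$
*Suppose also that $H(z)\ge\frac12m^{-1/20}\Psi(z)$ at this point, and that one of the following holds:*

*(A) $\mathcal Q$ is the mixing class of a table containing $0$;*

*(B) $\mathcal Q$ is either class of a table $T\subset[-u_0,u_0]$, and $\ell(0)\le C_0/m$.*

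*Put $u=H'(z)/(H(z)\sqrt m)$. Then for large $m$ we have $|u|\le u_0$ and*
$$\mathcal BH_m(s)=H_{m+1}(s)+\frac{H''(z)+zH'(z)+m\,\ell(u)H(z)}{2m}+O\big(m^{-6/5}\Psi(z)\big).\tag{6}$$
*The constants and the threshold for $m$ depend only on $C_0$, $F$ and $\beta$.*

*Proof.* Taylor's formula gives
$$E_0H_m(s+\xi)=H(z)+\frac{H''(z)}{2m}+O(m^{-3/2}\Psi(z)),\qquad H_{m+1}(s)=H(z)-\frac{zH'(z)}{2m}+O(m^{-2}\Psi(z)).$$
This proves (5).

Let $p(x)=H_m(s+x)/E_0H_m(s+\xi)$ and $\chi=\inf_qE_0[(p-q)^2/q]$. Then
$$\mathcal BH_m(s)=(1+\chi)^{1/2}E_0H_m(s+\xi).$$
It therefore suffices to show that $\ell(u)\le Cm^{-9/10}$ and $|\chi-\ell(u)|\le Cm^{-6/5}$. We have $|u|\le Cm^{-9/20}$. Comparing both $p(x)$ and $f_u(x)$ with $1+ux$ gives
$$|p(x)-f_u(x)|\le Cm^{-9/10}e^{u_0|x|}.\tag{7}$$

In case (B), every $q$ is at least $ce^{-u_0|x|}$. The triangle inequality in $L^2(dP_0/q)$ gives $\ell(u)^{1/2}\le\ell(0)^{1/2}+C|u|$ and $|\chi^{1/2}-\ell(u)^{1/2}|\le Cm^{-9/10}$. Both claims follow.

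In case (A), the expectations defining $\chi$ and $\ell(u)$ are at most $Cm^{-9/10}$ at $q=1$. Let $\eta=m^{-3/10}$, and restrict both infima to the densities $(1-\eta)q+\eta$ with $q\in\mathcal Q$. By convexity in $q$, this raises each by at most $C\eta m^{-9/10}=Cm^{-6/5}$. By (7), the square roots of the restricted infima differ by at most $C\eta^{-1/2}m^{-9/10}=Cm^{-3/4}$. Each square root is at most $Cm^{-9/20}$, so the restricted infima differ by at most $Cm^{-6/5}$. □

Put $U_m=m\sup_s(v_m(s)/\Psi_m(s))^2$. By Proposition 1, the best relative second moment is at most $CU_n$.

**Proposition 2.** *Fix $C_0$. There are $C$ and an integer $m_*\ge u_0^{-2}$ with the following property. Let $m_*\le m_0\le m_1$, $T\subset[-u_0,u_0]$ and $\ell(0)\le C_0/m_1$. Suppose that, for some $e$ and some numbers $\varepsilon_m\ge0$,*
$$\ell(u)\le\omega_e(u)+\varepsilon_m\frac{1+m^2u^4}{m}\qquad(|u|\le u_0,\ m_0\le m<m_1).\tag{8}$$
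*Then*
$$U_{m_1}\le C\,U_{m_0}\Big(\frac{m_1}{m_0}\Big)^{\kappa(e)}\exp\Big(C\sum_{m_0\le m<m_1}\frac{\varepsilon_m}m\Big).$$

*Proof.* We may add $m^{-1/20}$ to $\varepsilon_m$. Write $\Phi=\Phi_e$ and $\gamma=\gamma(e)$, and consider $H=\Phi+\delta\Psi$ with $\delta\ge m^{-1/20}$. The expressions $\omega_e(H')/H$ and $H'^4/H^3$ are convex and homogeneous of degree one in $(H,H')$, hence subadditive. By Lemma 2 and (4),
$$\mathcal L_eH\le-\gamma H-2\delta\Psi+C\delta\Phi,\qquad H+H'^4/H^3\le C(1+\delta)\Psi .$$
Apply Lemma 3 to $H/(1+\delta)$ and use (8). For some $C_1\ge1$ we get
$$\mathcal BH_m\le\Big(1-\frac\gamma{2m}\Big)H_{m+1}+\frac{C_1\delta\,\Phi_{m+1}+\big(C_1\varepsilon_m(1+\delta)-\delta\big)\Psi_{m+1}}m.\tag{9}$$

Define $\delta_{m_0}=1$ and $m\delta_{m+1}=(m-1)\delta_m+2C_1\varepsilon_m$. Then
$$(m-1)\delta_m=m_0-1+2C_1\sum_{m_0\le j<m}\varepsilon_j .$$
So $\delta_m\ge m^{-1/20}$, and both $\delta_{m_1}$ and $\sum_m\delta_m/m$ are at most $1+2C_1\sum_m\varepsilon_m/m$. Comparing the coefficients of $\Phi_{m+1}$ and $\Psi_{m+1}$ in (9) gives
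$$\mathcal B(\Phi_m+\delta_m\Psi_m)\le\Big(1-\frac\gamma{2m}+\frac{2C_1(\delta_m+\varepsilon_m)}m\Big)(\Phi_{m+1}+\delta_{m+1}\Psi_{m+1}).$$
Iterate this, starting from $v_{m_0}\le(U_{m_0}/m_0)^{1/2}(\Phi_{m_0}+\Psi_{m_0})$, and use $\Phi\le C\Psi$ at the end. □

*Remark.* The proof is constructive. With $m+1$ steps left, take as guide the number $u$ of Lemma 3 for $H=\Phi_e+\delta_m\Psi$, and use the density $q$ by which (8) was verified.

*Proof of the upper bounds in Theorems 1 and 2.* We may assume that $n$ is large. Each class below contains a density bounded below by a constant, and $g\le C\Psi$, so $U_{m_*}\le C$. All ranges of $m$ are cut off at $n$. In checking (8), note that a term $A|u|^j$ with $0\le j\le4$ contributes at most $Am^{1-j/2}$ to $\varepsilon_m$.

*One tilt.* If $0\in T$, then (2) gives (8) with $e=(1,1)$ and $\varepsilon_m=Cm^{-1/2}$. Hence
$$U_m\le Cm^{1/2}\qquad(m\ge m_*).\tag{10}$$

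*Two tilts.* Let $T=\{\pm a\}$ with $a=n^{-1/4}$. Lemma 1(a) gives $\ell(u)\le Ca^4=C/n$ for $|u|\le a$. The density $q=(f_a+f_{-a})/2$ satisfies $q\ge e^{-Ca^2}$ and $E_0[(1-q)^2/q]\le Ca^4$. By the triangle inequality, $\ell(u)^{1/2}\le|u|+C(u^2+a^2)$ for all $|u|\le u_0$.

For $m<\lceil\sqrt n\rceil$ we may therefore take $e=(1,1)$ and $\varepsilon_m=Cm^{-1/2}$. For larger $m$ we use $\ell(u)\le C(a^4+u^4/a^2)$, with $e=(0,0)$ and $\varepsilon_m=C(m/n+\sqrt n/m)$. Two applications of Proposition 2 give $U_n\le Cn^{1/4}$.

*$2k+1$ tilts.* Put $M_0=1$ and $M_j=\lceil4^jm_*\lambda_{k+1-j}\rceil$ for $1\le j\le k+1$. Let
$$T=\{0\}\cup\{\pm M_j^{-1/2}:1\le j\le k\}.$$
By Lemma 1(a) and (2), $\ell(u)\le Cu^2/M_j$ whenever $|u|\le \min(u_0,M_j^{-1/2})$ and $0\le j\le k$. For $M_i^{-1/2}\le|u|\le M_{i-1}^{-1/2}$ this implies $\ell(u)\le Cu^4M_i/M_{i-1}$. So for $M_j\le m<M_{j+1}$ and $1\le j\le k$, condition (8) holds with $e=(0,0)$ and
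$$\varepsilon_m=\frac C{M_j}+\frac Cm\sum_{i=1}^j\frac{M_i}{M_{i-1}}.$$
Since $\log M_{j+1}\le Cj\lambda_{k+1-j}$,
$$\sum_{M_1\le m<n}\frac{\varepsilon_m}m\le C\sum_{j=1}^k\Big(\frac{\log M_{j+1}}{M_j}+\frac1{M_{j-1}}\Big)\le C,$$
uniformly in $k$. One application of Proposition 2, together with (10), gives $U_n\le CU_{M_1}\le C\lambda_k^{1/2}$.

*$2k+2$ tilts.* Add to the last table the entry $M^{-1/2}$, where $M=\lceil m_*\lambda_{k+1}\rceil$. We still have $U_n\le CU_{M_1}$. Now also
$$\ell(u)\le\omega_{(1,0)}(u)+C(|u|^3+u^2/M+Mu^4).$$
For $M\le m<M_1$ take $\varepsilon_m=C(m^{-1/2}+1/M+M/m)$. Then $\sum_m\varepsilon_m/m\le C$, so
$$U_{M_1}\le CM^{1/2}(M_1/M)^\kappa\le C\lambda_k^\kappa\lambda_{k+1}^{1/2-\kappa}.$$

*Switching.* If $K\le\log n$, use (10). Otherwise let $k=\lfloor(K-1)/2\rfloor\ge2$, $\eta=(\log n)/k$ and
$$T=\{0\}\cup\{\pm u_0e^{-j\eta}:0\le j<k\}.$$
Then $\operatorname{dist}(u,T)\le\eta|u|+n^{-1/2}$. By Lemma 1, condition (8) holds with $e=(0,0)$ and $\varepsilon_m=C(\eta^2+m/n)$. Thus $\log U_n\le C+C\eta^2\log n$. □

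## 5 Rigorous Lower Bounds

We first run the argument of Proposition 2 in the opposite direction. Put
$$L_m(r)=m\inf_{|s|\le r\sqrt m}v_m(s)^2 .$$

**Proposition 3.** *Given $r$ and $C_0$, there are $r'\ge r$, $c>0$ and $m^*$ with the following property. Let $\mathcal Q$ be the mixing class of any table containing $0$. If $m^*\le m_0\le m_1$ and, for some $e$,*
$$\ell(u)\ge\omega_e(u)-C_0\big(|u|/\sqrt{m_1}+|u|^3\big)\qquad(|u|\le u_0),\tag{11}$$
*then $L_{m_1}(r)\ge c\,(m_1/m_0)^{\kappa(e)}L_{m_0}(r')$.*

*Proof.* We first prove the conclusion when (11) is replaced by
$$\ell(u)\ge\omega_e(u)-\varepsilon_m\frac{1+m^2u^4}m,\qquad\varepsilon_m\ge m^{-1/40},\qquad\sum_m\frac{\varepsilon_m}m\le\eta.\tag{12}$$
Here $m$ ranges over $[m_0,m_1)$, and $\eta=\eta(r)$ will be chosen small. Write $\Phi=\Phi_e$ and $\gamma=\gamma(e)$. For some $C_1$ and all large $m$,
$$\mathcal B\Psi_m\le\Big(1-\frac\gamma{2m}\Big)\Big[\Big(1-\frac1m\Big)\Psi_{m+1}+\frac{C_1}m\Phi_{m+1}\Big],\tag{13}$$
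$$\mathcal B\Phi_m\ge\Big(1-\frac\gamma{2m}\Big)\Big[\Phi_{m+1}-\frac{C_1\varepsilon_m}m\Psi_{m+1}\Big].\tag{14}$$
Inequality (13) follows from (6), (2) and (4). At points where $\Phi(z)\ge m^{-1/20}\Psi(z)$, inequality (14) follows from (6) and (12). At the other points use $\mathcal B\Phi_m(s)\ge E_0\Phi_m(s+\xi)$ and (5). The term of $\mathcal L_e\Phi$ that is missing from (5) then satisfies
$$\omega_e(\Phi')/\Phi\le C(1+z^2)\Phi\le C(\Phi\Psi)^{1/2}\le Cm^{-1/40}\Psi .$$

Start from $A_{m_0}=1$ and $B_{m_0}=\eta$, and define
$$A_{m+1}=A_m-C_1B_m/m,\qquad mB_{m+1}=(m-1)B_m+C_1\varepsilon_m .$$
As in Proposition 2, both $\max_mB_m$ and $\sum_mB_m/m$ are at most $(1+C_1)\eta$. Choose $\eta$ so small that $A_m\ge1/2$, and that $B_m\Psi\le\Phi/4$ on $[-r,r]$. Then choose $r'\ge r$ so that $\Phi\le\eta\Psi$ outside $[-r',r']$. Both choices can be made uniformly in $e$.

Let $d_{m_0}=(L_{m_0}(r')/m_0)^{1/2}$ and $d_{m+1}=(1-\frac{\gamma}{2m})d_m$. We claim that
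$$d_mA_m\Phi_m\le v_m+d_mB_m\Psi_m .$$
For $m=m_0$ this holds by the choice of $r'$, because $\Phi\le1$. To pass from $m$ to $m+1$, apply $\mathcal B$ and use subadditivity, (13) and (14). At $m=m_1$ the claim gives $v_{m_1}(s)\ge cd_{m_1}$ for $|s|\le r\sqrt{m_1}$. This is the conclusion under (12).

Now assume (11), and let $m_2=\max(m_0,\lfloor m_1/D\rfloor)$. On $[m_2,m_1]$, condition (12) holds with $e=(0,0)$ and $\varepsilon_m=m^{-1/40}$ if $m^*$ is large. Hence $L_{m_1}(r)\ge cL_{m_2}(r'')$ for some $r''$ that does not depend on $D$. On $[m_0,m_2]$ use the given $e$ and
$$\varepsilon_m=C_0(m/m_1)^{1/2}+(C_0+1)m^{-1/40}.$$
Condition (12) holds with $\eta(r'')$ once $D$ and $m^*$ are large. Since $m_1/m_2\le2D$, the two bounds combine to give the result. □

Next we attach time scales to a table $T$. Let $\bar n=\lceil n/2\rceil$, and let $m^*\ge u_0^{-2}$ be an integer constant, fixed in the next proof. The *scale* of an entry $t\ne0$ is
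$$\min\big(\bar n,\max(m^*,\lceil t^{-2}\rceil)\big).$$
For each sign, list the scales of the entries of that sign in nondecreasing order, and continue the list with $\bar n,\bar n,\dots$. Let $N_-$ and $N_+$ be the first terms of the two lists. Put $N=\max(N_-,N_+)$ and $N'=\min(N_-,N_+)$.

**Proposition 4.** *Let $n\ge2m^*$. Suppose that $T$ misses $(-a,b)$, where $0\le a,b\le u_0$, and that $M\le M'$ are consecutive terms of one of the two lists. Then the relative second moment $R$ of any mixing sampler from $T$ satisfies*
$$R\ge c\,N^\kappa(N')^{1/2-\kappa}\exp\Big(c\,na^2b^2+c\,\frac{\log M'}{M}\Big).\tag{15}$$

*Proof.* Let $\ell$, $v_m$ and $L_m$ refer to the larger table $T\cup\{0\}$. Cut $[m^*,\bar n]$ at $N',N,M,M'$ into at most five nondegenerate ranges $[m_0,m_1]$. On each range we choose $e_+$ so that (11) holds for $u\ge0$, with $C_0$ depending only on $F$ and $\beta$. The choice of $e_-$ is symmetric.

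If $m_1\le N_+$, all positive entries are at most $(N_+-1)^{-1/2}\le\min(u_0,2/\sqrt{m_1})$. By Lemma 1(c) we may take $e_+=1$.

If $M,M'$ belong to the positive list and $[m_0,m_1]\subset[M,M']$, then the table misses $(x,y)$, where $x=(M'-1)^{-1/2}\le2/\sqrt{m_1}$ and $y=M^{-1/2}$. Lemma 1(b) gives
$$\ell(u)\ge c_0y^2(u^2-2xu)\qquad(0\le u\le y/2)$$
for some $c_0\in(0,1]$. For $u>y/2$ we have $c_0y^2u^2\le2u^3$. So we may take $e_+=c_0/M$.

In all other cases take $e_+=0$.

With these choices, $\kappa(e)=1/2$ below $N'$, $\kappa(e)\ge\kappa$ between $N'$ and $N$, and $\kappa(e)\ge0$ above $N$. By (3), the last two bounds improve by $c/M$ on $[M,M']$. Apply Proposition 3 to the ranges in turn, from the top down, starting with $r=2$. The resulting radii do not depend on $T$ or $n$. Fix $m^*$ large enough for five applications, and large enough that (1) gives $L_{m^*}(r)\ge c$ for the largest radius. Since $M^{1/M}$ is bounded, we obtain
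$$L_{\bar n}(2)\ge c\,N^\kappa(N')^{1/2-\kappa}(M')^{c/M}.\tag{16}$$

It remains to treat the first $k=n-\bar n$ steps, for which we return to the table $T$. Lemma 1(b) at $u=0$ shows that every mixture $q$ satisfies
$$E_0\sqrt q\le1-\tfrac18(E_0|q-1|)^2\le1-ca^2b^2 .$$
By Markov's inequality, $\prod_{j\le k}q_j(\xi_j)\le16e^{-cna^2b^2}$ with $P_0$-probability at least $3/4$. Also $|W_k|\le2\sqrt{\bar n}$ with probability at least $3/4$. Therefore
$$R\ge c\,n\,E_0\Big[v_{\bar n}(W_k)^2\Big/\prod_{j\le k}q_j(\xi_j)\Big]\ge c\,e^{cna^2b^2}L_{\bar n}(2),$$
and (16) completes the proof. □

*Proof of the lower bounds in Theorem 1.* We use repeatedly that $x^pe^{cy/x}\ge c'y^p$ for all $x,y>0$, where $c'$ depends only on $c$ and $p>0$. Since $R\ge1$, we may assume that $n$ is large.

*One tilt.* If $N'=\bar n$, then (15) gives $R\ge c\sqrt n$. Otherwise the single entry has modulus at least $(N')^{-1/2}$, and we may take $\{a,b\}=\{u_0,(N')^{-1/2}\}$. Then $R\ge c\sqrt{N'}e^{cn/N'}\ge c\sqrt n$.

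*Two tilts.* If $N=\bar n$, then $R\ge cn^\kappa\ge cn^{1/4}$. Otherwise there is one entry of each sign, and we may take $a=N_-^{-1/2}$ and $b=N_+^{-1/2}$. Since $\kappa>1/4$ and $N\ge N'$,
$$R\ge c(NN')^{1/4}e^{cn/(NN')}\ge cn^{1/4}.$$

*$K=2k+1$ or $2k+2$ tilts.* We may assume that $\lambda_k$ exceeds a large constant and that $R\le\lambda_k$, since otherwise there is nothing to prove. Then (15) gives
$$N\le C\lambda_k^4,\qquad\log M'\le CM\log\lambda_k\quad\text{for all consecutive terms }M\le M'.\tag{17}$$
It also shows that some entry has modulus at most $n^{-1/5}$, for otherwise $R\ge c\exp(cn^{1/5})$. Call the entries of modulus greater than $n^{-1/5}$ *outer*. There are at most $K-1$ of them.

Consider a sign with $j$ outer entries, and let $M_1\le M_2\le\cdots$ be its list. We claim that
$$M_{j+1-i}\ge\lambda_i^{1/3}\qquad(0\le i\le\min(j,k)).\tag{18}$$
For $i=0$ this holds because $M_{j+1}\ge n^{2/5}$. If it holds for $i-1$, then (17) gives $M_{j+1-i}\ge c\lambda_i/\log\lambda_k$. This is at least $\lambda_i^{1/3}$, because $\lambda_i\ge\lambda_k$ and $\lambda_k$ is large.

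If $j<k$, then (18) gives $N\ge M_1\ge\lambda_{k-1}^{1/3}=e^{\lambda_k/3}$, contradicting (17). So the numbers $j_\pm$ of outer entries of the two signs satisfy $j_\pm\ge k$ and $j_-+j_+\le K-1$. Apply (15) to the first two terms of each list, and use (18) with $i=j_\pm-1$. This gives
$$R\ge c\,N^\kappa(N')^{1/2-\kappa}\exp(c\lambda_{j_\pm}/N_\pm)\tag{19}$$
for both signs.

Choose a sign whose list starts with $N'$. If it has $k$ outer entries, then
$$R\ge c\sqrt{N'}e^{c\lambda_k/N'}\ge c\lambda_k^{1/2},$$
which suffices for both values of $K$. Otherwise $K=2k+2$, this sign has $k+1$ outer entries, and the other has $k$. The geometric mean of the two bounds (19) gives
$$R\ge c\big[N^\kappa e^{c\lambda_k/N}\big]\big[(N')^{1/2-\kappa}e^{c\lambda_{k+1}/N'}\big]\ge c\,\lambda_k^\kappa\lambda_{k+1}^{1/2-\kappa}.\qquad\square$$

*Remark.* It matters that the table may depend on $n$. For a fixed table $T$, (15) gives $R\ge cn^{c(T)}$ with $c(T)>0$, however the weights are chosen.

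The lower bound for switching rests on the bounded overshoot under $P^*$, a feature stressed in [3].

*Proof of the lower bound in Theorem 2.* We may assume that $n$ is large and $K\le(\log n)^2$. We use three properties of $P^*$. The last two follow from (1), since $dP^*/dP_0\le C\sqrt n\,g(W_n)$.

1. The increments are exchangeable.
2. $W_n\ge0$ and $E^*W_n\le C$.
3. For $m\le n/2$, the law of $(\xi_{n-m+1},\dots,\xi_n)$ is at most $C$ times its law under $P_0$.

Let $p_m$ be the conditional law under $P^*$ of the next increment, given the past, when $m$ steps remain. Let $G_1,\dots,G_K$ be the table, and let $d_H(p,G)^2=\int(\sqrt{dp}-\sqrt{dG})^2$. Jensen's inequality, the chain rule for relative entropy, and the fact that relative entropy dominates $d_H^2$ give
$$\log R\ge E^*\log\frac{dP^*}{dQ}\ge\sum_mE^*\min_id_H(p_m,G_i)^2.\tag{20}$$
From now on let $\sqrt n\le m\le n/2$.

Let $\mathcal P$ be the set of laws under which $\xi$ has second moment at most $D$. By property 3 we can fix $D$ so that $P^*(p_m\in\mathcal P)\ge3/4$. By Cauchy–Schwarz, the means of $\xi$ under $p,p'\in\mathcal P$ differ by at most $2\sqrt D\,d_H(p,p')$. Since $\mathcal P$ is $d_H$-closed, there is $G_i'\in\mathcal P$ with $d_H(G_i,G_i')\le2d_H(G_i,\mathcal P)$. Let $t_i$ and $\mu_m$ be the means of $\xi$ under $G_i'$ and $p_m$. When $p_m\in\mathcal P$,
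$$d_H(p_m,G_i)\ge\tfrac13d_H(p_m,G_i')\ge c|\mu_m-t_i|.\tag{21}$$

Put $V_m=(W_n-W_{n-m})/\sqrt m$. By property 1, $\sqrt m\,\mu_m$ is the conditional mean of $V_m$ given the past. By property 2,
$$E^*|\sqrt m\,\mu_m-V_m|\le2E^*W_n/\sqrt m\le C/\sqrt m.\tag{22}$$
Fix a small $\eta>0$, and let $k_m=1+\#\{i:\eta/2\le\sqrt m|t_i|\le2/\eta\}$. Consider the event that $|V_m|\notin[\eta,1/\eta]$, or that $V_m$ lies within $\eta/(2k_m)$ of some $\sqrt m\,t_i$. By property 3 and the Berry–Esseen theorem, its $P^*$-probability is at most $C(\eta+k_m/\sqrt m)$. This is at most $1/4$ for small $\eta$ and large $n$.

By (22) it follows that, with probability at least $1/4$, we have both $p_m\in\mathcal P$ and $\min_i|\mu_m-t_i|\ge\eta/(4k_m\sqrt m)$. Now (20), (21) and Hölder's inequality give
$$\log R\ge c\sum_m\frac1{mk_m^2}\ge c\,\frac{\big(\sum_m1/m\big)^3}{\big(\sum_mk_m/m\big)^2}.$$
Each $t_i$ is counted in $k_m$ only over a range of $m$ whose endpoints have ratio at most $16/\eta^4$. Hence $\sum_mk_m/m\le C(K+\log n)$, while $\sum_m1/m\ge c\log n$. □

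## 6 Several Dimensions

Let $\tilde S_n$ be a random walk in $\mathbb R^d$ with iid increments $\tilde X_j$, and let $A$ be a Borel subset of a half-space $\{x:\phi^Tx\ge\beta\}$. Assume that $X_j=\phi^T\tilde X_j$ satisfies i) and ii), and that
$$P(\tilde S_n/n\in A)\ge c_A\,\alpha_n\quad\text{for all large }n,\tag{23}$$
with $c_A>0$. This is the situation of [3, Sect. 5], where (23) is obtained from the sharp asymptotics of Iltis [10] for convex sets with a smooth, nondegenerate dominating point.

**Theorem 3.** *Under these assumptions, and for large $n$, the upper bounds of Theorems 1 and 2 hold for estimating $P(\tilde S_n/n\in A)$, with tables of tilts in the direction $\phi$. The lower bound of Theorem 2 holds for tables of arbitrary laws on $\mathbb R^d$. The constants now depend also on $c_A$.*

*Proof.* A tilt in the direction $\phi$ has the same likelihood ratio as the corresponding tilt of $X$. Run the one-dimensional sampler on the projected walk. The resulting estimator is at most $Y_n$, so (23) gives the upper bounds, as in [3].

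For the lower bound, the conditional law given $\tilde S_n/n\in A$ is exchangeable. By (23), it is at most $1/c_A$ times the conditional law given $S_n\ge n\beta$. It therefore has properties 1–3. The proof of the lower bound in Theorem 2 applies unchanged, with $p_m$ and $G_i$ now laws on $\mathbb R^d$. □

The lower bounds of Theorem 1 are proved only on the line and only for mixtures of tilts. We make no claim about mixtures of vector tilts, or about mixtures of laws outside the exponential family, which are common in heavy-tailed simulation [11].
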